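\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\Bn}{\mathbb{B}_n}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Stochastic Separation Theorems:\\ Short Proofs from the Brunn--Minkowski Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In high dimension, each point of a very large random sample can usually be cut off from the others by a hyperplane. Gorban, Grechuk and Tyukin proved this for exponentially large samples under their Smeared Absolute Continuity condition, which allows dependent and differently distributed points. This paper gives a proof of their general theorem in two short paragraphs. One covering by balls and the Brunn--Minkowski inequality replace the known estimates for volumes of polytopes. The argument needs no asymptotics, sampling or optimisation, and it improves the constants. We also reprove their second principal result, Fisher separability of log-concave samples, at full strength. There, one application of the Pr\'ekopa--Leindler inequality replaces both the Gu\'edon--Milman thin-shell theorem and the small-ball theorem of Paouris.
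\end{abstract}

\begin{IEEEkeywords}
stochastic separation, blessing of dimensionality, convex hull, Fisher discriminant, log-concave distribution
\end{IEEEkeywords}

\section{Introduction}

High dimension makes many problems of data analysis harder, but it makes the isolation of a single data point easier. This has a practical use. If the input on which an Artificial Intelligence system fails can be separated from the other inputs by a linear functional, then one additional neuron can repair the failure without retraining. Stochastic separation theorems \cite{GT2017} say when such functionals exist with high probability.

Gorban, Grechuk and Tyukin \cite{GGT} proved two theorems of this kind for broad classes of distributions. Their main result, the general stochastic separation theorem \cite[Theorem 1]{GGT}, addresses a question of Donoho and Tanner \cite{DT}. Their theorem on log-concave distributions \cite[Theorem 4]{GGT} confirms a hypothesis from \cite{GT2017}. Both remain reference points for later work \cite{GGT2021,OneShot}, and both were derived from specialised results of convex geometry.

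In this work, we prove the two theorems directly. Each proof has one idea. The first is to cover a \emph{neighbourhood} of the convex hull of the data instead of the hull itself. Balls centred at the data points do this efficiently, and the Brunn--Minkowski inequality removes the neighbourhood afterwards. The second is to multiply a log-concave density by a random Gaussian factor, compare the masses of two distant sets, and average \emph{without normalising}. The average can be computed exactly and involves only the inner product of two sample points.

Below, $(\cdot,\cdot)$ and $\|\cdot\|$ are the Euclidean inner product and norm, $\Bn$ is the closed unit ball in $\Rn$, $V_n$ is volume, and
\[
v(K)=\bigl(V_n(K)/V_n(\Bn)\bigr)^{1/n}.
\]
The proofs of the two theorems quote only one classical inequality, in its geometric and functional forms (see \cite{Gardner}).
\begin{itemize}
\item \emph{Brunn--Minkowski.} For non-empty compact $K,K'\subset\Rn$,
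\begin{equation}\label{eq:BM}
v(K+K')\geq v(K)+v(K').
\end{equation}
\item \emph{Pr\'ekopa--Leindler.} If $f,g,h\geq0$ are integrable on $\Rn$ and $h(\frac{\bu+\bw}{2})\geq\sqrt{f(\bu)g(\bw)}$ for all $\bu,\bw$, then
\begin{equation}\label{eq:PL}
\int f\cdot\int g\leq\Bigl(\int h\Bigr)^2 .
\end{equation}
\end{itemize}
Section~\ref{sec:general} uses only \eqref{eq:BM} and Section~\ref{sec:logconc} uses only \eqref{eq:PL}. They can be read independently.

\section{General stochastic separation theorem}\label{sec:general}

\subsection{Smeared absolute continuity}

B\'ar\'any and F\"uredi \cite{BFrandom} showed that exponentially many uniform random points in a ball are, with high probability, all vertices of their convex hull. Donoho and Tanner \cite{DT} discussed the Gaussian case and asked which other ensembles behave in this way. The following condition from \cite{GGT} describes a wide class of them.

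\begin{definition}\label{def:smac}
A family of joint distributions of points $\bx_1,\dots,\bx_M\in\Rn$ has the \emph{Smeared Absolute Continuity (SmAC)} property with constants $A>0$, $B\in(0,1)$, $C>0$, independent of $M$ and $n$, if
\begin{equation}\label{eq:smac}
\Prob(\bx_i\in\Bn\setminus S\mid \bx_j=\by_j\ \forall j\neq i)\geq1-CB^n
\end{equation}
for each index $i$, all positions $\by_j\in\Rn$ of the other points, and each convex $S\subset\Rn$ with $v(S)\leq A$.
\end{definition}

We call the points \emph{linearly separable} if none of them lies in the convex hull of the others. To derive this from \eqref{eq:smac}, one has to know that a polytope in $\Bn$ with exponentially many vertices can be guaranteed to have $v\leq A$. Three routes to this fact are known to us.
\begin{itemize}
\item Elekes \cite{Elekes} covered the hull of $m$ points of $\Bn$ by $m$ balls of radius at most $1/2$. This gives $v\leq m^{1/n}/2$, which is useful only if $A>1/2$.
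\item Estimates that handle every $A>0$ are due to B\'ar\'any and F\"uredi \cite{BFvolume}, Carl and Pajor \cite{CP}, and Gluskin \cite{Gluskin}. The proof in \cite{GGT} quotes such an estimate in asymptotic form. One can also obtain them from Urysohn's mean width inequality and a bound for Gaussian maxima.
\item The simplest complete proof we know uses Maurey's empirical method \cite{Pisier}; see \cite[Appetizer]{Vershynin} and, for a recent use, \cite{Barak}. One represents a point of the hull as the mean of a random vertex, averages $k$ independent copies, computes the variance, counts the possible averages, and chooses the integer $k$.
\end{itemize}

\subsection{Separation by one covering}

The following proof keeps the pattern of Elekes, with one ball for each point, but works for every $A$.

\begin{proposition}\label{prop:hull}
Let $A>0$ and let $K$ be the convex hull of $\by_1,\dots,\by_m\in\Bn$. If $m\leq(1+A^2)^{n/2}$, then $v(K)\leq A$.
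\end{proposition}

\begin{proof}
Let $\bx\in K$ and $\|\bz-\bx\|\leq1/A$. The function $\by\mapsto\|\bz-\by\|^2-\|\by\|^2$ is affine, so its value at some $\by_j$ is at most its value at $\bx$. For this $j$,
\[
\|\bz-\by_j\|^2\leq\|\bz-\bx\|^2-\|\bx\|^2+\|\by_j\|^2\leq A^{-2}+1 .
\]
Thus $m$ balls of radius $\sqrt{1+A^{-2}}$ cover $K+A^{-1}\Bn$. By \eqref{eq:BM},
\begin{align*}
v(K)+A^{-1}&\leq m^{1/n}\sqrt{1+A^{-2}}\\
&\leq\sqrt{1+A^2}\,\sqrt{1+A^{-2}}=A+A^{-1}.\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{th:general}
Let $\bx_1,\dots,\bx_M\in\Rn$ have the SmAC property. If $M\leq(1+A^2)^{n/2}$, then these points are linearly separable with probability at least $1-MCB^n$. In particular, for any $\delta>0$, this probability exceeds $1-\delta$ whenever $M\leq ab^n$, where
\[
a=\min\Bigl\{1,\frac{\delta}{2C}\Bigr\},\qquad
b=\min\Bigl\{\sqrt{1+A^2},\frac1B\Bigr\}.
\]
\end{theorem}

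\begin{proof}
Let $S_i$ be the (possibly empty) convex hull of those $\bx_j$, $j\neq i$, that lie in $\Bn$. It is determined by the points other than $\bx_i$, and $v(S_i)\leq A$ by Proposition~\ref{prop:hull}. By \eqref{eq:smac} and the union bound, with probability at least $1-MCB^n$ we have $\bx_i\in\Bn\setminus S_i$ for all $i$. On this event every point is in $\Bn$, so $S_i$ is the hull of all points other than $\bx_i$, and the points are linearly separable. Finally, $M\leq ab^n$ implies both $M\leq(1+A^2)^{n/2}$ and $MCB^n\leq\delta/2$.
\end{proof}

\begin{remark}
Theorem~\ref{th:general} contains \cite[Theorem 1]{GGT}, where the same conclusion is obtained for $M\leq a_0b_0^n$ with
\[
b_0=\min\{1.05,\,1/B,\,e^{A^2/9}\},\quad a_0=\min\{a,\,b_0^{-N(b_0)}\}.
\]
Here $N(b_0)$ is an unspecified dimension threshold that comes from the asymptotic volume estimate. Clearly $a_0\leq a$. Also $b_0\leq b$: for $A\geq1$ we have $1.05<\sqrt2$, and for $A<1$ we have $e^{2A^2/9}\leq1+4A^2/9\leq1+A^2$.
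\end{remark}

\begin{example}
For $A=0.5$, $B=0.8$ and $n=200$, we get $b^n\approx4.9\cdot10^9$, whereas $b_0^n\approx259$.
\end{example}

\begin{remark}
The inequality behind our covering is the one-step case of Maurey's variance computation. With $Y=\{\by_1,\dots,\by_m\}$, it says that
\[
K+r\Bn\subset Y+\sqrt{1+r^2}\,\Bn\quad\text{for all } r\geq0 .
\]
Iterating $k$ times gives Maurey's covering of $K$ by $m^k$ balls of radius $k^{-1/2}$. That route does not use \eqref{eq:BM}, but it needs the iteration, the count and the choice of $k$. Our observation is that, given \eqref{eq:BM}, a single step is enough. It yields $v(K)\leq\sqrt{m^{2/n}-1}$ in every dimension. For $m=c^n$ with $1<c<1.05$, this is smaller than the value $\sqrt{2e\log c}$ in the asymptotic estimate quoted in \cite{GGT}.
\end{remark}

\section{Separation theorem for log-concave distributions}\label{sec:logconc}

\subsection{Log-concave distributions}

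Points $\bx_1,\dots,\bx_M$ are \emph{Fisher-separable} if $(\bx_i,\bx_i)>(\bx_i,\bx_j)$ for all $i\neq j$. In this case each point supplies its own separating functional. Let $\bx$ be a random vector with density $\rho$ on $\Rn$. The density is called
\begin{itemize}
\item \emph{log-concave} if $-\log\rho$ is convex, with values in $(-\infty,+\infty]$;
\item \emph{isotropic} if $\E\bx=0$ and $\E(\bx,\theta)^2=1$ for all unit vectors $\theta$;
\item $\psi_\alpha$ \emph{with constant} $B_\alpha$, where $\alpha\in[1,2]$, if for all $\theta$ and $p\geq2$,
\[
\bigl(\E|(\bx,\theta)|^p\bigr)^{1/p}\leq B_\alpha\,p^{1/\alpha}\bigl(\E(\bx,\theta)^2\bigr)^{1/2}.
\]
\end{itemize}

The proof of Fisher separability in \cite{GGT} combines the thin-shell theorem of Gu\'edon and Milman \cite{GM} with the small-ball theorem of Paouris \cite{Paouris}. The essential difficulty is to show that $\|\bx\|$ is rarely much smaller than $\sqrt n$. Very strong bounds of this type are now known \cite{Bizeul,BM2026}, but they rest on the methods that settled the slicing and thin-shell problems. We prove the bound we need from the following inequality.

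\begin{proposition}\label{prop:pair}
Let $\bx,\by$ be independent, with the same log-concave density $\rho$. Let $D$ be a closed ball, and let $U,W\subset D$ be Borel sets at distance at least $d$ from each other. Then, for every $t>0$,
\begin{equation}\label{eq:pair}
\begin{split}
\E\bigl[e^{t(\bx,\by)}&\mathbf 1_U(\bx)\mathbf 1_W(\by)\bigr]\\
&\leq e^{-td^2/4}\,\E\bigl[e^{t(\bx,\by)}\mathbf 1_D(\bx)\mathbf 1_D(\by)\bigr].
\end{split}
\end{equation}
\end{proposition}

\begin{proof}
For $\bz\in\Rn$ put
\[
h_{\bz}(\bu)=\mathbf 1_D(\bu)\rho(\bu)\,e^{(\bz,\bu)-t\|\bu\|^2/2}.
\]
Log-concavity and the parallelogram identity give
\[
h_{\bz}\Bigl(\frac{\bu+\bw}{2}\Bigr)\geq e^{t\|\bu-\bw\|^2/8}\sqrt{h_{\bz}(\bu)h_{\bz}(\bw)} .
\]
Hence \eqref{eq:PL} applies to $h_{\bz}\mathbf 1_U$, $h_{\bz}\mathbf 1_W$ and $e^{-td^2/8}h_{\bz}$, and
\begin{equation}\label{eq:fixedz}
\int_Uh_{\bz}\cdot\int_Wh_{\bz}\leq e^{-td^2/4}\Bigl(\int_Dh_{\bz}\Bigr)^2 .
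\end{equation}
Now let $\bz$ be centred Gaussian with covariance $tI$. Since $\E e^{(\bz,\bu+\bw)}=e^{t\|\bu+\bw\|^2/2}$, for $\bu,\bw\in D$ we have
\[
\E\bigl[h_{\bz}(\bu)h_{\bz}(\bw)\bigr]=\rho(\bu)\rho(\bw)e^{t(\bu,\bw)}.
\]
So the average of \eqref{eq:fixedz} over $\bz$ is exactly \eqref{eq:pair}.
\end{proof}

\begin{remark}
Inequality \eqref{eq:fixedz} is Maurey's derivation of Gaussian concentration from \eqref{eq:PL} \cite{Maurey}. Random Gaussian factors come from Eldan's stochastic localization \cite{Eldan}, which Lee and Vempala \cite{LV} applied to small-ball estimates. The closest earlier argument is that of Li and Zadik \cite{LZ}. They use a truncated second moment, expressed through the inner product of two independent samples, together with information inequalities and Cheeger's inequality to bound Poincar\'e constants. Averaging \eqref{eq:fixedz} directly lets us omit these intermediate tools.
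\end{remark}

We also need two routine consequences of the moment assumptions. Put
\[
q=16B_\alpha^2,\qquad L=(4e)^{1/\alpha}B_\alpha,\qquad R=2q\sqrt n .
\]

\begin{proposition}\label{prop:moments}
Let $\by$ have an isotropic $\psi_\alpha$ density with constant $B_\alpha$. Then $q\geq1$, and
\begin{gather}
\E\exp\bigl(|(\theta,\by)/L|^\alpha\bigr)\leq2\quad\text{for all unit }\theta,\label{eq:orlicz}\\
\Prob\bigl(\sqrt n/2\leq\|\by\|\leq R\bigr)\geq1/(8q^2).\label{eq:shell}
\end{gather}
\end{proposition}

\begin{proof}
For integers $j\geq1$,
\[
\E|(\theta,\by)|^{\alpha j}\leq\bigl(\E|(\theta,\by)|^{2j}\bigr)^{\alpha/2}\leq(2jB_\alpha^\alpha)^j .
\]
As $j!\geq(j/e)^j$, the $j$th term of the exponential series in \eqref{eq:orlicz} is at most $2^{-j}$. This proves \eqref{eq:orlicz}.

Each coordinate of $\by$ has fourth moment at most $(4B_\alpha)^4=q^2$, so $n^2\leq\E\|\by\|^4\leq q^2n^2$. In particular, $q\geq1$. Let $p$ be the probability in \eqref{eq:shell}. Splitting $\E\|\by\|^2$ at the radii $\sqrt n/2$ and $R$ gives
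\[
n\leq\frac n4+R^2p+\frac{\E\|\by\|^4}{R^2}\leq\frac n2+4q^2np,
\]
which is \eqref{eq:shell}.
\end{proof}

\subsection{Fisher separability of log-concave samples}

The next theorem is \cite[Theorem 4]{GGT} with explicit constants. We include isotropy and log-concavity in the statement; in \cite{GGT} they are assumed in the sentence introducing it.

\begin{theorem}\label{th:logconc}
Let $\bx_1,\dots,\bx_M$ be i.i.d.\ points from an isotropic log-concave density on $\Rn$ that is $\psi_\alpha$ with constant $B_\alpha$, $\alpha\in[1,2]$. Put $a=32q^2+4$ and $b=(384qL)^{-\alpha}$; these depend only on $\alpha$ and $B_\alpha$. Then, for $i\neq j$,
\begin{equation}\label{eq:onepair}
\Prob\bigl((\bx_i,\bx_i)\leq(\bx_i,\bx_j)\bigr)\leq\frac a2\exp(-bn^{\alpha/2}).
\end{equation}
For any $\delta>0$, the points are Fisher-separable with probability greater than $1-\delta$ whenever
\begin{equation}\label{eq:Mbound}
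M\leq\sqrt{\frac{2\delta}{a}}\,\exp\Bigl(\frac b2n^{\alpha/2}\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Write $\bx=\bx_i$, $\by=\bx_j$ and $\theta=\bx/\|\bx\|$, which is defined almost surely and is independent of $\by$. Put
\[
r=\frac{\sqrt n}{384q},\qquad k=\Bigl(\frac rL\Bigr)^\alpha=bn^{\alpha/2},\qquad t=\frac{k}{rR}.
\]
Apply Proposition~\ref{prop:pair} to $D=R\Bn$, $U=r\Bn$ and $W=\{\bw:\sqrt n/2\leq\|\bw\|\leq R\}$. As $r\leq\sqrt n/4$, we may take $d=\sqrt n/4$. Then $d^2=12rR$ and $td^2/4=3k$.

If $\bx\in U$ and $\by\in W$, then $t(\bx,\by)\geq-trR=-k$. By \eqref{eq:shell}, the left side of \eqref{eq:pair} is therefore at least $e^{-k}\,\Prob(\bx\in U)/(8q^2)$.

If $\bx\in D$, put $s=|(\theta,\by)|/r$. Then
\[
t(\bx,\by)\leq ks\leq k(1+s^\alpha)=k+|(\theta,\by)/L|^\alpha .
\]
By \eqref{eq:orlicz}, applied conditionally on $\bx$, the right side of \eqref{eq:pair} is at most $e^{-3k}\cdot2e^{k}$. Comparing the two sides gives
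\[
\Prob(\|\bx\|\leq r)\leq16q^2e^{-k}.
\]

If $\|\bx\|>r$ and $(\bx,\bx)\leq(\bx,\by)$, then $(\theta,\by)>r$. By \eqref{eq:orlicz} and Markov's inequality, this has probability at most $2e^{-k}$. Adding the two bounds proves \eqref{eq:onepair}. There are fewer than $M^2$ ordered pairs $i\neq j$, so Fisher separability fails with probability less than $M^2ae^{-k}/2$. Under \eqref{eq:Mbound} this is at most $\delta$.
\end{proof}

As in \cite{GGT}, the endpoints $\alpha=1$ and $\alpha=2$ give the two main special cases.

\begin{corollary}
Let $\delta>0$. A sample of $M$ i.i.d.\ points from an isotropic log-concave density on $\Rn$ is Fisher-separable with probability greater than $1-\delta$ if $M\leq c\sqrt\delta\,e^{c\sqrt n}$, where $c>0$ is an absolute constant. For a $\psi_2$ density with constant $B_2$, it suffices that $M\leq c'\sqrt\delta\,e^{c'n}$, where $c'>0$ depends only on $B_2$.
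\end{corollary}

\begin{proof}
By Borell's lemma, every log-concave density is $\psi_1$ with an absolute constant \cite[Theorem 2.4.6]{BGVV}. Apply Theorem~\ref{th:logconc} with $\alpha=1$ and with $\alpha=2$.
\end{proof}

\section{Conclusion}

The general stochastic separation theorem follows from three facts: an affine function on a polytope is minimised at a vertex, the Brunn--Minkowski inequality, and the union bound. The resulting estimate has a larger admissible sample size and no unknown dimension threshold. For log-concave samples, one averaged Pr\'ekopa--Leindler inequality and elementary moment bounds recover the full rate $n^{\alpha/2}$. We have not optimised the constants in this second result; sharper values for particular classes of distributions are available in \cite{GGT2021}.

\begin{thebibliography}{99}

\bibitem{GT2017} A.~N. Gorban and I.~Y. Tyukin, ``Stochastic separation theorems,'' \emph{Neural Networks}, vol.~94, pp.~255--259, 2017.

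\bibitem{GGT} A.~N. Gorban, B.~Grechuk, and I.~Y. Tyukin, ``Augmented artificial intelligence: a conceptual framework,'' arXiv:1802.02172, 2018.

\bibitem{DT} D.~Donoho and J.~Tanner, ``Observed universality of phase transitions in high-dimensional geometry, with implications for modern data analysis and signal processing,'' \emph{Phil. Trans. R. Soc. A}, vol.~367, pp.~4273--4293, 2009.

\bibitem{GGT2021} B.~Grechuk, A.~N. Gorban, and I.~Y. Tyukin, ``General stochastic separation theorems with optimal bounds,'' arXiv:2010.05241, 2020.

\bibitem{OneShot} B.~Grechuk, A.~N. Gorban, E.~Mirkes, and I.~Y. Tyukin, ``One-shot separation theorems,'' arXiv:2612.31976, 2026.

\bibitem{Gardner} R.~J. Gardner, ``The Brunn--Minkowski inequality,'' \emph{Bull. Amer. Math. Soc.}, vol.~39, pp.~355--405, 2002.

\bibitem{BFrandom} I.~B\'ar\'any and Z.~F\"uredi, ``On the shape of the convex hull of random points,'' \emph{Probab. Theory Related Fields}, vol.~77, pp.~231--240, 1988.

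\bibitem{Elekes} G.~Elekes, ``A geometric inequality and the complexity of computing volume,'' \emph{Discrete Comput. Geom.}, vol.~1, pp.~289--292, 1986.

\bibitem{BFvolume} I.~B\'ar\'any and Z.~F\"uredi, ``Approximation of the sphere by polytopes having few vertices,'' \emph{Proc. Amer. Math. Soc.}, vol.~102, pp.~651--659, 1988.

\bibitem{CP} B.~Carl and A.~Pajor, ``Gelfand numbers of operators with values in a Hilbert space,'' \emph{Invent. Math.}, vol.~94, pp.~479--504, 1988.

\bibitem{Gluskin} E.~D. Gluskin, ``Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces,'' \emph{Math. USSR-Sb.}, vol.~64, pp.~85--96, 1989.

\bibitem{Pisier} G.~Pisier, ``Remarques sur un r\'esultat non publi\'e de B.~Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem{Vershynin} R.~Vershynin, \emph{High-Dimensional Probability}, 2nd ed. Cambridge University Press, 2026.

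\bibitem{Barak} T.~Barak, ``An entropy bound for mean dimension of open covers,'' arXiv:2610.08625, 2026.

\bibitem{GM} O.~Gu\'edon and E.~Milman, ``Interpolating thin-shell and sharp large-deviation estimates for isotropic log-concave measures,'' \emph{Geom. Funct. Anal.}, vol.~21, pp.~1043--1068, 2011.

\bibitem{Paouris} G.~Paouris, ``Small ball probability estimates for log-concave measures,'' \emph{Trans. Amer. Math. Soc.}, vol.~364, pp.~287--308, 2012.

\bibitem{Bizeul} P.~Bizeul, ``The slicing conjecture via small ball estimates,'' arXiv:2501.06854, 2025.

\bibitem{BM2026} S.~Brazitikos and E.~Milman, ``Thin-shell implies small-ball deviation via Gaussian tilts,'' arXiv:2608.20816, 2026.

\bibitem{Maurey} B.~Maurey, ``Some deviation inequalities,'' \emph{Geom. Funct. Anal.}, vol.~1, pp.~188--197, 1991.

\bibitem{Eldan} R.~Eldan, ``Thin shell implies spectral gap up to polylog via a stochastic localization scheme,'' \emph{Geom. Funct. Anal.}, vol.~23, pp.~532--569, 2013.

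\bibitem{LV} Y.~T. Lee and S.~S. Vempala, ``Eldan's stochastic localization and the KLS conjecture: isoperimetry, concentration and mixing,'' arXiv:1612.01507.

\bibitem{LZ} S.~Li and I.~Zadik, ``Functional inequalities from the fundamental limits of Bayesian estimation,'' arXiv:2611.05831, 2026.

\bibitem{BGVV} S.~Brazitikos, A.~Giannopoulos, P.~Valettas, and B.-H. Vritsiou, \emph{Geometry of Isotropic Convex Bodies}. American Mathematical Society, 2014.

\end{thebibliography}

\end{document}
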